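\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem*{asmS}{Assumption S (Sampling)}
\newtheorem*{asmPT}{Assumption PT (Parallel pre-treatment trends)}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gt}{\mathcal{G}_{\mathrm{trt}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pb}{\mathcal{P}_{\mathrm{bin}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vp}{V_{\mathrm{post}}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Sample Size Needed for Uniformly Efficient Difference-in-Differences with Binary Outcomes}
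\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Sant'Anna and Xie (2025) derive the semiparametric efficiency bound for Difference-in-Differences (DiD) under parallel trends in all groups and periods, and attain it asymptotically at a fixed distribution. We ask how many units are needed to attain it uniformly. Consider a binary outcome, no covariates, cohorts of equal size, and any group-time average treatment effect. We find the sample size from which some estimator comes within a small fixed tolerance of the bound at every distribution. It equals $\prod_g g^{g-2}$, a product over the adoption dates, up to a factor exponential in the number of overidentifying restrictions. With $T$ periods, this is $T^{(1+o(1))T}$ when adoption occurs only in the last period, and $T^{(1/2+o(1))T^2}$ when it occurs in each of periods $2,\dots,T$. In samples polynomially smaller than this threshold, and for cohorts with enough pre-treatment periods, the entire efficiency gain can be out of reach. The matching upper bound uses a ridge-penalized estimator, which satisfies a finite-sample oracle inequality for all bounded outcomes.
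\end{abstract}

\section{Introduction}

When parallel trends holds in every period, a Difference-in-Differences (DiD) design is overidentified. Chen, Sant'Anna and Xie (2025), henceforth CSX, show how to use this. They derive the efficiency bound for group-time and event study parameters, and attain it by weighting baseline periods and comparison cohorts with estimated covariance matrices. Their theory needs no model of serial correlation or heteroskedasticity. It is asymptotic, however, and holds the distribution of the data fixed. This leaves three questions.

First, can some estimator attain the bound uniformly, so that a researcher who knows nothing about serial dependence can rely on it? Second, how many units does this take? For Gaussian outcomes the usual concern is that the number of units should be large relative to the number of periods, but the CSX model is not Gaussian. Third, what should replace the bound in smaller samples?

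We study these questions in a setting that looks favorable, with a binary outcome and no covariates. There are no heavy tails and no nonparametric nuisance functions. Number the periods $1,\dots,T$, let $g$ run over the adoption dates, and put
\[
M=\sum_g (g-2),\qquad N=\prod_g g^{\,g-2}.
\]
Here $M$ is the number of overidentifying restrictions. Our main result is that, with cohorts of equal size, the bound for any $ATT(g,t)$ becomes uniformly attainable, up to a small fixed tolerance, at sample size
\[
n^*=N\,e^{O(M)}.
\]
The lower bound covers all estimators. Thus each restriction contributed by cohort $g$ \emph{multiplies} the required sample size by a factor of order $g$. With adoption in each of periods $2,\dots,T$, the threshold is $T^{(1/2+o(1))T^2}$, although a unit has only $2^T$ possible outcome histories.

The loss below the threshold can be total. Suppose the target cohort's date is large relative to the square root of the number of cohorts, and the common cohort size grows but stays below $N^{1-\gamma}$ for some $\gamma>0$. We construct a distribution at which the efficiency bound is zero. At this distribution, an estimator that is never worse than the two-group, two-period DiD estimator is asymptotically no better than it. Every valid 95\% confidence interval has, asymptotically, at least 83\% of the expected length of the conventional one.

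The explanation is the size of the efficient weights. When weights are much larger than $\sqrt n$, a history too rare to appear in the sample can shift the mean of the weighted contrast by many multiples of $n^{-1/2}$. With binary outcomes, one cohort can create large weights through an ill-conditioned zero--one matrix. Under staggered adoption, one cohort's pre-treatment periods feed into the next cohort's, and the factors multiply. A determinant bound shows that this construction is essentially the worst case.

The same explanation suggests a remedy. Adding a ridge penalty of order $1/n$ to the estimated covariance matrices gives an estimator that competes with all weights of moderate size, for any bounded outcome. A two-point lower bound shows that a penalty of this order is needed around every distribution whose outcome means are away from the boundary.

Section \ref{sec:frame} sets out the framework. Section \ref{sec:bound} states the thresholds. Section \ref{sec:est} presents the estimator, and Section \ref{sec:num} gives explicit sample sizes for short panels. Section \ref{sec:conc} concludes. All proofs are in Appendix \ref{sec:proofs}.

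\medskip
\noindent\textbf{Related Literature:} Finite-sample problems of optimally weighted estimators are well documented (Altonji and Segal, 1996; Newey and Smith, 2004). Hausman and Kuersteiner (2008) and Chaudhuri (2026) quantify them for feasible generalized least squares in panels. Donald, Imbens and Newey (2003) obtain efficiency with a polynomially growing number of moments under eigenvalue conditions. These papers analyze particular estimators. Mourtada (2022) finds the exact minimax risk of linear prediction, which is infinite when coefficients are unrestricted and the regressors put mass on a hyperplane.

That rare events can defeat all procedures goes back to Bahadur and Savage (1956). That efficiency bounds can be unattainable goes back to Ritov and Bickel (1990) and Robins and Ritov (1997). Those results use unbounded outcomes or infinite-dimensional nuisance parameters. Our model is multinomial, the case that Chamberlain (1987) uses to justify the bound, and uniform efficiency does eventually hold. To our knowledge, the sample size at which it sets in has not been determined before. Replacing an information bound by a smoothed version is in the spirit of Gupta, Lee, Price and Valiant (2022) for location models.

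The ill-conditioned matrices are due to Graham and Sloane (1984) and Alon and Vu (1997), the latter building on H\aa stad (1994). We also borrow the constrained risk argument of Brown and Low (1996), the two-point approach of Donoho and Liu (1991), and the leave-one-out analysis of ridge regression of Zhang (2003). Our contribution is the construction that multiplies ill-conditioning across cohorts while preserving parallel trends, the matching bound on the weights, and the resulting threshold.

\section{Framework, target parameters, and regret}\label{sec:frame}

Let $\Gt\subseteq\{2,\dots,T\}$ be the set of adoption dates, $K$ its size and $\bar g$ its largest element. Let $\G=\Gt\cup\{\infty\}$, where $\infty$ labels the never-treated cohort. The sum $M$ and the product $N$ run over $\Gt$, and we assume $M\ge1$. We condition on the cohort sizes $n_g$ throughout, and write $n=\sum_{g\in\G}n_g$ and $n_{\min}=\min_{g\in\G}n_g$.

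\begin{asmS}
Units are independent. The $n_g$ units of cohort $g$ have outcome histories $Y=(Y_1,\dots,Y_T)\in[0,1]^T$ with a common law.
\end{asmS}

Let $\Delta=(Y_s-Y_1)_{s=2}^T$. Write $\mu_g$ and $\Sigma_g$ for its mean and covariance matrix in cohort $g$. By Lemma 3.2 of CSX, no anticipation and parallel trends for all groups and periods amount to the following restriction on observables.

\begin{asmPT}
The array $\mu=(\mu_g)_{g\in\G}$ lies in the linear space
$\M=\{\mu:\mu_{g,s}=\mu_{\infty,s}\text{ for all }g\in\Gt,\ 2\le s<g\}$.
\end{asmPT}

Let $\mathcal P$ be the set of distributions that satisfy both assumptions, and let $\Pb$ be the subset with $Y\in\{0,1\}^T$.

\subsection{Target parameters and the efficiency bound}

The group-time effect is $ATT(g,t)=\mu_{g,t}-\mu_{\infty,t}$ for $t\ge g$. We consider targets
\[
\theta=\theta(\mu)=\sum_{g\in\Gt}\sum_{t\ge g}\omega_{g,t}ATT(g,t),\qquad \sum_{g,t}|\omega_{g,t}|\le1,
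\]
with known coefficients. These include each $ATT(g,t)$, as well as event study parameters and their average when cohorts are weighted by sample shares. Put $\omega_*=\max_t|\sum_g\omega_{g,t}|$, which equals one for an $ATT(g,t)$.

Let $\bar\Delta_g$ be the sample mean in cohort $g$. The contrast $\sum_gw_g'\bar\Delta_g$ is unbiased for $\theta$ exactly when $w$ lies in the $M$-dimensional affine space
\begin{align*}
\W&=\Big\{w:\sum_{g\in\G}w_g'\mu_g=\theta(\mu)\text{ for all }\mu\in\M\Big\}\\
&=\Big\{w:w_{g,t}=\omega_{g,t}\text{ for }t\ge g,\ \sum_{g\in\G}w_g=0\Big\}.
\end{align*}
Define
\[
v_P(w)=\sum_{g\in\G}\frac{w_g'\Sigma_gw_g}{n_g},\qquad V(P)=\min_{w\in\W}v_P(w).
\]

\begin{lemma}\label{lem:csx}
Let $\theta=ATT(g,t)$, and let $\Omega^*_{gt}$ be the covariance matrix in Section 4.1 of CSX, evaluated at the cohort shares $n_g/n$. If it is invertible, then $nV(P)$ equals their efficiency bound $(\mathbf 1'(\Omega_{gt}^{*})^{-1}\mathbf 1)^{-1}$.
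\end{lemma}

For an $ATT(g,t)$, we call the difference in mean $Y_t-Y_{g-1}$ between cohort $g$ and the never-treated the \emph{plain} DiD estimator. Its variance is denoted $\Vp(P)$.

\subsection{Uniform attainment}

Let $\MSE_P(\hat\theta)=\E_P(\hat\theta-\theta(P))^2$. The minimax regret relative to the bound is
\[
\Reg=\inf_{\hat\theta}\sup_{P\in\Pb}\{\MSE_P(\hat\theta)-V(P)\}.
\]
The infimum is over all estimators, including biased and randomized ones. For a given design and target, with cohorts of equal size, let $n^*(\epsilon)$ be the least positive integer such that $n\Reg\le\epsilon$ whenever $n\ge n^*(\epsilon)$.

\begin{remark}
The regret does not change if every history is required to have positive probability in every cohort, which makes all covariance matrices invertible. To see this, mix every cohort's law with a fraction $\eta$ of the uniform law on $\{0,1\}^T$. This preserves Assumption PT. As $\eta\downarrow0$, the mean squared error is lower semicontinuous, and $V$, a minimum of continuous functions, is upper semicontinuous.
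\end{remark}

\section{Sample size thresholds for uniform efficiency}\label{sec:bound}

We begin with one treatment date, where the mechanism is easiest to see, and then turn to staggered adoption.

\subsection{Designs with one treatment date}

Consider first an informal example with a non-binary outcome and $T=g=3$. Treated units have $(\Delta_2,\Delta_3)=\xi\,(\eta,1)$, where $\xi$ is a fair random sign and $\eta$ is small. Untreated units have $\Delta=0$. Subtracting $1/\eta$ times the pre-trend contrast removes all noise, so the bound is zero.

Now give $\xi$ mean $a$, and restore parallel trends by giving a fraction $\eta|a|$ of the untreated units $\Delta=(\sgn a,0)$. The treatment effect becomes $a$. If $a$ is of order $n^{-1/2}$ and $n\ll\eta^{-2}$, these untreated units are unlikely to be sampled. The researcher is left estimating the bias of a coin, and the pre-treatment period is of no help.

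A binary outcome cannot change by a small amount $\eta$. A normalized linear combination of $k$ binary changes can, and the smallest scale that matters turns out to be about $k^{-k/2}$.

\begin{theorem}\label{thm:single}
Let $\G=\{g,\infty\}$ with $g\ge3$, let $\theta=ATT(g,t)$, and fix $\epsilon\in(0,1/900)$. Then
\[
\log n^*(\epsilon)=g\log g+O(g),
\]
where the implied constant depends only on $\epsilon$.
\end{theorem}

\subsection{Designs with staggered adoption}

With several dates, one might expect the threshold to be that of the most demanding cohort. In fact the cohorts' thresholds multiply.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every design and target in Section \ref{sec:frame}.
\begin{enumerate}
\item[(a)] If $n_{\min}\ge16$ and $n_\infty\le C^{-M}N$, then $\Reg\ge\omega_*^2/(900\,n)$.
\item[(b)] If $\epsilon\in(0,1)$ and $n_{\min}\ge\epsilon^{-3}C^MN$, then $\Reg\le\epsilon/n_{\min}$.
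\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\theta$ be any $ATT(g,t)$ and fix $\epsilon\in(0,1/900)$. Then
\[
\log n^*(\epsilon)=\log N+O(M),
\]
where the implied constant depends only on $\epsilon$. In particular, $n^*(\epsilon)=N^{1+o(1)}$ as $\bar g\to\infty$. If $\Gt=\{2,\dots,T\}$, then $n^*(\epsilon)=T^{(1/2+o(1))T^2}$.
\end{corollary}

To this accuracy the threshold is the same for all group-time effects, including $ATT(2,2)$. Cohorts that do not appear in the target still matter, because the efficient contrast uses their pre-treatment periods to bridge between comparisons.

The constant in Theorem \ref{thm:main}(a) is small. The next result shows that, up to the same threshold on the logarithmic scale, the whole gain over plain DiD can be lost. Let $z_{1-\alpha}$ be the standard normal quantile.

\begin{theorem}\label{thm:nogain}
Consider a sequence of designs with common cohort size $m\to\infty$ and targets $ATT(g,t)$. Suppose that $g/\sqrt K\to\infty$ and that $m\le N^{1-\gamma}$ for a fixed $\gamma>0$. Then there are distributions $P_0\in\Pb$ with
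\[
V(P_0)=0,\qquad m\Vp(P_0)\to1,
\]
for which the following statements hold.
\begin{enumerate}
\item[(a)] If $\sup_{P\in\Pb}m\{\MSE_P(\hat\theta)-\Vp(P)\}\le o(1)$, then $m\,\MSE_{P_0}(\hat\theta)\to1$.
\item[(b)] If an interval $CI$ covers $\theta$ with probability at least $1-\alpha-o(1)$ uniformly over $\Pb$, for a fixed $\alpha\in(0,1/2)$, then
$\liminf\sqrt m\,\E_{P_0}[\mathrm{length}(CI)]\ge2z_{1-\alpha}$.
\end{enumerate}
Moreover, $\liminf m\Reg\ge1/25$.
\end{theorem}

The conventional interval around plain DiD has scaled length $2z_{1-\alpha/2}$ at $P_0$. For $\alpha=0.05$, the lower bound in (b) is more than 83\% of this.

\begin{remark}
These results do not contradict Theorem 4.1 of CSX, which lets $n$ grow at a fixed distribution. They show how far that theorem can be made uniform, by their estimator or by any other.
\end{remark}

\section{Uniformly efficient estimation}\label{sec:est}

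This section allows any outcome in $[0,1]$. Fix $\epsilon\in(0,1/2]$ with $\epsilon n_{\min}\ge2$. In cohort $g$, set aside $r_g=\lfloor\epsilon n_g/2\rfloor$ disjoint pairs of units. Let $Z_{g,i}$ be the difference between the two vectors $\Delta$ in pair $i$, divided by $\sqrt2$, so that $\E Z_{g,i}Z_{g,i}'=\Sigma_g$. With $\lambda=4\bar g/\epsilon$, define
\begin{equation}\label{eq:ridge}
\hat w=\arg\min_{w\in\W}\sum_{g\in\G}\frac1{n_gr_g}\Big\{\sum_{i=1}^{r_g}(w_g'Z_{g,i})^2+\lambda\|w_g\|_2^2\Big\}.
\end{equation}
Let $\hat\theta_\epsilon=\sum_g\hat w_g'\tilde\Delta_g$, where $\tilde\Delta_g$ is the mean over the remaining units of cohort $g$. This is the CSX weighting formula applied to ridge-penalized covariance estimates, with the sample split as in Altonji and Segal (1996). It requires solving one linear system.

\begin{theorem}\label{thm:ridge}
For every $P\in\mathcal P$, the estimator $\hat\theta_\epsilon$ is unbiased and
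\[
\MSE_P(\hat\theta_\epsilon)\le(1+7\epsilon)\min_{w\in\W}\Big\{v_P(w)+\frac{16\bar g}{\epsilon^2}\sum_{g\in\G}\frac{\|w_g\|_2^2}{n_g^2}\Big\}.
\]
\end{theorem}

Theorem \ref{thm:main}(b) follows from this inequality and a bound on the efficient weights.

\begin{lemma}\label{lem:weights}
For every $P\in\Pb$, some minimizer of $v_P$ over $\W$ satisfies $w_{g,s}^2\le(4e)^MN$ for all $g\in\Gt$ and $2\le s<g$.
\end{lemma}

The need for a penalty is not confined to our examples. Define
\[
V^\dagger(P)=\min_{w\in\W}\Big\{v_P(w)+\max_{g\in\G}\frac{\|w_g\|_1^2}{n_g^2}\Big\}.
\]

\begin{theorem}\label{thm:local}
Let $P\in\mathcal P$, and suppose that the mean of every $Y_s$ in every cohort lies in $[\tau,1-\tau]$ for some $\tau>0$. Then there is a $Q\in\mathcal P$, binary if $P$ is, such that every estimator satisfies
\[
\max\{\MSE_P(\hat\theta),\MSE_Q(\hat\theta)\}\ge\tau^2V^\dagger(P)/128.
\]
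\end{theorem}

The penalty in Theorem \ref{thm:ridge} is at most $16T^2/\epsilon^2$ times the one in $V^\dagger$. In a fixed design with fixed cohort shares, both reach order $1/n$ when the weights reach order $\sqrt n$.

\begin{remark}
The hard distributions have nearly singular covariance matrices. If all $\Sigma_g$ have eigenvalues at least $\lambda_0>0$, Theorem \ref{thm:ridge} bounds the mean squared error by
\[
(1+7\epsilon)\Big(1+\frac{16\bar g}{\epsilon^2\lambda_0n_{\min}}\Big)V(P).
\]
Then $n_{\min}\gg\bar g/\lambda_0$ suffices. The estimator does not need to know $\lambda_0$.
\end{remark}

\section{Numerical illustration}\label{sec:num}

The construction gives explicit numbers. Suppose that $\Gt\supseteq\{9,\dots,T\}$ with $T\ge 9$. The proof of Theorem \ref{thm:main}(a) shows that its conclusion holds whenever $n_{\min}\ge16$ and
\begin{equation}\label{eq:fib}
n_\infty\le\frac1{600}\prod_{k=5}^{T-4}\Big(\frac{F_k}2\Big)^2,
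\end{equation}
where $F_5=5$, $F_6=8,\dots$ are the Fibonacci numbers. The values below are rounded down.

\begin{center}
\begin{tabular}{lccc}
\toprule
Periods $T$ & 14 & 15 & 16\\
Treated cohorts used & 6 & 7 & 8\\
Right side of \eqref{eq:fib} & $1.6\times10^{8}$ & $3.3\times10^{11}$ & $1.7\times10^{15}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

With a binary outcome, no covariates and equal cohorts, the DiD efficiency bound is uniformly attainable, but only once the sample size reaches about $\prod_gg^{g-2}$. In smaller samples, a uniform guarantee must either restrict the distribution or settle for a weaker benchmark, such as the penalized one in Theorem \ref{thm:ridge}. These are worst-case statements, and they leave room for large gains in well-conditioned applications. We have not determined the factor $e^{O(M)}$, the exact regret below the threshold, or the best dependence of the penalty on $T$.

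\appendix
\section{Proofs}\label{sec:proofs}

\textbf{Notation:} $e_s$ is the unit vector for period $s$, and $1_S$ is the indicator vector of a set of periods $S$. The joint law of the sample under $P$ is $P^{(n)}$.

\begin{proof}[Proof of Lemma \ref{lem:csx}]
The matrix $\Omega^*_{gt}/n$ is the covariance matrix of $M+1$ contrasts. One is $\bar\Delta_{g,t}-\bar\Delta_{\infty,t}$. The others subtract $\bar\Delta_{g',s}-\bar\Delta_{\infty,s}$ from it, for $g'\in\Gt$ and $2\le s<g'$. Their affine combinations are exactly the contrasts with $w\in\W$. The least variance of such a combination is $(\mathbf 1'(\Omega_{gt}^*)^{-1}\mathbf 1)^{-1}/n$.
\end{proof}

\subsection{The construction}

Let $\kappa(k)$ be the largest possible difference between two entries in one row of $A^{-1}$, over invertible $k\times k$ matrices $A$ with entries in $\{0,1\}$. We use two lower bounds on it.

Alon and Vu (1997) prove that there are such matrices whose inverse has an entry of absolute value at least $k^{k/2}2^{-(2+o(1))k}$, as $k\to\infty$. For $k\ge2$, each row of $A^{-1}$ is orthogonal to a nonzero zero--one vector. Its smallest entry is therefore at most zero and its largest is at least zero. Hence, for an absolute constant $c_0>0$,
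\begin{equation}\label{eq:av}
\kappa(k)\ge c_0^k\,k^{k/2}\qquad(k\ge2).
\end{equation}

Next, take the upper triangular Toeplitz matrix with first row $(1,1,0,1,0,1,\dots)$, as in Graham and Sloane (1984). Since
\[
\Big(1+\frac{x}{1-x^2}\Big)^{-1}=1-\frac{x}{1+x-x^2},
\]
its inverse has first row $(1,-F_1,F_2,\dots,\pm F_{k-1})$. Hence $\kappa(k)\ge F_k$ for $k\ge3$.

\paragraph{Step 1: roles of periods and cohorts.}
Fix a set $R\subseteq\{2,\dots,T\}$ of $L\ge1$ \emph{reserved} periods, and let $S$ be either $R$ or the empty set. Call the other periods in $\{2,\dots,T\}$ \emph{working} periods, and list them as $t_1<t_2<\cdots$. Then $t_i\le i+L+1$.

For $g\in\Gt$ put $k_g=g-L-3$. Call cohort $g$ an \emph{amplifier} if $k_g\ge5$, and list the amplifiers as $g_1<\dots<g_J$. Put $D_*=\prod_{j=1}^J\kappa(k_{g_j})/2$, with $D_*=1$ if $J=0$.

\begin{lemma}\label{lem:size}
There is an absolute constant $C_1$ such that
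\[
\log D_*^2\ge\log N-C_1M(1+L/\sqrt K).
\]
Also, $(\log N)/M\to\infty$ as $\bar g\to\infty$.
\end{lemma}

\begin{proof}
For an amplifier, with $k=k_g$,
\[
(g-2)\log g=k\log k+k\log(g/k)+(L+1)\log g,
\]
and $k\log(g/k)\le g\le3(g-2)$. For any other treated cohort, $g-2\le L+5$. By \eqref{eq:av}, it follows that
\[
\log N-\log D_*^2\le O(M)+6L\sum_{g\in\Gt,\,g\ge3}\log g.
\]
Let $K'$ be the number of terms in the last sum. The dates are distinct, so $KK'\le(K'+1)K'\le2M$. Also $\log^2g\le2(g-2)$ for $g\ge3$. Therefore $\sqrt K\sum\log g\le\sum(K+\log^2g)/2\le2M$, which proves the first claim.

For the second, dates below $x$ contribute at most $x^2$ to $M$. Thus $\log N\ge(M-x^2)\log x$ for every $x>1$, and $M\ge\bar g-2$.
\end{proof}

From now on suppose $J\ge1$. Amplifier $g_j$ has \emph{input} periods $I_j=\{t_1,\dots,t_{k_{g_j}}\}$ and \emph{output} period $o_j=t_{k_{g_j}+1}$. All of these precede $g_j$. Put $o_0=t_1$. Then $I_j$ contains $o_0,\dots,o_{j-1}$ and no later output. It also contains $t_2$, which is not an output.

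\paragraph{Step 2: a rapidly growing trend.}
We define a vector $\delta=(\delta_s)_{s=2}^T$. Set $\delta_{o_0}=1$, and set $\delta_s=0$ at the working periods other than $o_0,\dots,o_J$. The values at the outputs are defined recursively.

Suppose $\delta$ is defined on $I_j$. Take a matrix $A_j$ and a row $r$ of $A_j^{-1}$ that attain $\kappa(k_{g_j})$. Label the rows of $A_j$ by the periods in $I_j$, so that the largest and smallest entries of $r$ correspond to $o_{j-1}$ and $t_2$ in some order. Exchanging these two labels changes $r'\delta_{I_j}$ by $\kappa(k_{g_j})|\delta_{o_{j-1}}|$ in absolute value. Choose the order for which $|r'\delta_{I_j}|$ is at least half of this amount.

Let $u^j=A_j^{-1}\delta_{I_j}$. Let $H_j$ index either its positive or its negative entries, whichever have the larger absolute sum, and set $\delta_{o_j}=\sum_{l\in H_j}u^j_l$. Writing $D_j=|\delta_{o_j}|$, we have
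\begin{equation}\label{eq:growth}
D_j\ge\|u^j\|_\infty\ge\tfrac12\kappa(k_{g_j})D_{j-1}\ge2D_{j-1},\qquad\|u^j\|_1\le2D_j.
\end{equation}
Put $d=\delta_{o_J}$ and $D=|d|\ge D_*$. Finally, set $\delta_s=d$ on $S$ and $\delta_s=0$ on $R\setminus S$. Note that $\|\delta\|_\infty=D$.

\paragraph{Step 3: patterns.}
Each cohort receives a list of zero--one vectors $x_{g,l}$, called \emph{patterns}, with real coefficients $u_{g,l}$.
\begin{enumerate}
\item[(i)] Amplifier $g_j$ receives, for each $l$, the $l$th column of $A_j$ placed on $I_j$, plus $e_{o_j}$ if $l\in H_j$. The coefficient is $u^j_l$. It also receives $e_{o_i}$, with coefficient $\delta_{o_i}$, for every $i>j$ with $o_i<g_j$.
\item[(ii)] Any other treated cohort $g$ receives $e_{o_i}$, with coefficient $\delta_{o_i}$, for every $i\ge0$ with $o_i<g$.
\item[(iii)] Every treated cohort $g$ also receives $1_{S\cap[2,g)}$, with coefficient $d$, if this vector is nonzero.
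\item[(iv)] The never-treated cohort receives $e_{o_j}$ with coefficient $\delta_{o_j}$ for $1\le j<J$, and $e_{o_J}+1_S$ with coefficient $d$.
\end{enumerate}
We also allow a \emph{variant}, for a cohort $g^*\in\Gt$ with $S\subseteq[2,g^*)$ and a period $t\ge g^*$. In it, the pattern of cohort $g^*$ in (iii) is replaced by the patterns $e_s+e_t$ for $s\in S$, each with coefficient $d$.

Within a cohort, the patterns are linearly independent, even when restricted to its untreated periods. For $g\in\Gt$, the vector $\nu_g=\sum_lu_{g,l}x_{g,l}$ agrees with $\delta$ before period $g$. It vanishes from period $g$ on, except that $\nu_{g^*,t}=|S|d$ in the variant. For the never-treated,
\[
\sum_lu_{\infty,l}x_{\infty,l}=\delta-e_{o_0}.
\]
Setting $\nu_\infty=\delta$, we get $\nu\in\M$.

Let $\rho_g=\sum_l|u_{g,l}|$. By \eqref{eq:growth}, $2D_j+\sum_{i>j}D_i\le2D$ for every $j\ge0$. Therefore
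\begin{equation}\label{eq:mass}
D\le\rho_\infty\le2D,\qquad\rho_g\le3D\quad(g\in\Gt),
\end{equation}
except that $|S|D\le\rho_{g^*}\le(|S|+2)D$ in the variant.

\paragraph{Step 4: distributions.}
Put $q_\infty=1/(2L)$ and $q_g=1$ for $g\in\Gt$. Let $a$ satisfy $|a|\rho_g/q_g\le1$ for all $g$. This implies $|a|\le1/2$.

Under $P_a$, a unit of cohort $g$ has $\Delta=0$ with probability $1-q_g$. Otherwise it draws a pattern $l$ with probability $|u_{g,l}|/\rho_g$ and an independent sign $\xi$ with mean $a\rho_g/q_g$, and has
\[
\Delta=\xi\,\sgn(u_{g,l})\,x_{g,l}.
\]
If $\rho_g=0$, we set $\Delta=0$. These are binary histories: take $Y_1=0$ if $\Delta$ is a pattern, $Y_1=1$ if it is minus a pattern, and let $Y_1$ be a fair coin if $\Delta=0$. The mean of $\Delta$ is $a\sum_lu_{g,l}x_{g,l}$. So $P_a$ violates Assumption PT only in period $o_0$.

To repair this, move probability $|a|$ in the never-treated cohort from $\Delta=0$ to $\Delta=\sgn(a)e_{o_0}$. Call the result $Q_a$. Its mean array is $a\nu$, so $Q_a\in\Pb$, and $Q_0=P_0$. Define
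\[
\I=\sum_{g\in\G}\frac{n_g\rho_g^2}{q_g},\qquad c=\theta(\nu),\qquad\sigma=\frac{c}{\sqrt\I}.
\]

\begin{lemma}\label{lem:embed}
We have $V(P_0)=0$. For each allowed $a=h/\sqrt\I$, the following statements hold.
\begin{enumerate}
\item[(a)] $\theta(Q_a)=h\sigma$ and $V(Q_a)\le\sigma^2$.
\item[(b)] $Q_a^{(n)}\ge(1-|h|\sqrt{2n_\infty}/D)\,P_a^{(n)}$ as measures.
\item[(c)] $dP_a^{(n)}/dP_0^{(n)}=\prod_{i=1}^n(1+hU_i)$. Under $P_0$, the $U_i$ are independent with mean zero, $\sum_i\E U_i^2=1$, and $|U_i|\le\rho_g/(q_g\sqrt\I)\le(n_gq_g)^{-1/2}$ for $i$ in cohort $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_g$ be the span of cohort $g$'s patterns, and let $E=\prod_gE_g$. We first show that $\M\cap E=\{0\}$. Take $\mu\in\M\cap E$. By (iv), $\mu_\infty$ vanishes at all working periods other than $o_1,\dots,o_J$. Suppose it vanishes at $o_1,\dots,o_{j-1}$. Then it vanishes on $I_j$, and so does $\mu_{g_j}$. Since $A_j$ is invertible, $\mu_{g_j}$ has zero coefficients on the patterns built from $A_j$. Hence $\mu_{\infty,o_j}=\mu_{g_j,o_j}=0$. By induction and (iv), $\mu_\infty=0$. Each $\mu_g$ then vanishes before period $g$, so $\mu_g=0$ by linear independence.

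Let $E^+$ be $E$ with $e_{o_0}$ added to the span $E_\infty$. This adds one dimension, and $\nu\in\M\cap E^+$. So $\M\cap E^+$ is the line through $\nu$.

We use the following observation. Suppose that $\Delta$ lies almost surely in a subspace $\tilde E_g$ in each cohort $g$, and let $\tilde E=\prod_g\tilde E_g$. Suppose also that $\sum_gz_g'\mu_g=\theta(\mu)$ on $\M\cap\tilde E$. Since $(\M\cap\tilde E)^\perp=\M^\perp+\tilde E^\perp$, there is a $w\in\W$ with $w-z\in\tilde E^\perp$. Thus $V(P)\le v_P(w)=v_P(z)$.

Taking $\tilde E=E$ and $z=0$ gives $V(P_0)=0$. For $Q_a$, take $\tilde E=E^+$. By linear independence, we can choose $z$ with
\[
z_g'x_{g,l}=\frac{c\,n_g\rho_g}{\I q_g}\sgn(u_{g,l}),\qquad z_\infty'e_{o_0}=0.
\]
Then $\sum_gz_g'\nu_g=c$. Bounding variances by second moments gives
\[
v_{Q_a}(z)\le\frac{c^2}{\I^2}\sum_g\frac{n_g\rho_g^2}{q_g}=\sigma^2.
\]
As $\theta(Q_a)=ac=h\sigma$, this proves (a).

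For (b), never-treated units have $\Delta=0$ with probability at least $1/2$ under $P_a$. Their law under $Q_a$ is therefore at least $1-2|a|$ times their law under $P_a$. Now use $(1-2|a|)^{n_\infty}\ge1-2n_\infty|a|$ and $\I\ge2n_\infty D^2$.

For (c), take $U_i=\xi_i\rho_g/(q_g\sqrt\I)$ if $\Delta_i\ne0$, and $U_i=0$ otherwise.
\end{proof}

\begin{lemma}\label{lem:regret}
If $n_\infty\le D^2/600$ and $a=1.6/\sqrt\I$ is allowed, then $\Reg\ge\sigma^2/25$.
\end{lemma}

\begin{proof}
We may assume $\sigma\ne0$. Suppose that $\hat\theta$ has regret at most $\sigma^2/25$ at $P_0$, and put $\phi=\hat\theta/\sigma$. Then $\E_{P_0}\phi^2\le1/25$.

Let $h=1.6$, and let $\ell_\pm$ be the likelihood ratios of $P^{(n)}_{\pm a}$. By Lemma \ref{lem:embed}(c), $\E_{P_0}\ell_\pm^2\le e^{h^2}<13$. Since $\ell_+\ell_-\ge0$, the Cauchy--Schwarz inequality gives
\[
\tfrac12\,|\E_{P_a}\phi-\E_{P_{-a}}\phi|\le\tfrac1{10}\sqrt{26}<0.51.
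\]
For one choice of sign, therefore, $|\E_{P_{\pm a}}\phi\mp h|\ge1.09$. The factor in Lemma \ref{lem:embed}(b) exceeds $0.9$, so for that sign
\[
\MSE_{Q_{\pm a}}(\hat\theta)\ge0.9\times1.09^2\,\sigma^2>1.06\,\sigma^2.
\]
Since $V(Q_{\pm a})\le\sigma^2$, the regret there exceeds $\sigma^2/25$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let period $t$ attain $\omega_*$, and take $R=\{t\}$, so that $L=1$. Do not use the variant. By Lemma \ref{lem:size}, for large enough $C$ the hypothesis gives $16\le n_\infty\le D_*^2/600$. In particular, $J\ge1$.

We have $c=-\sum_s\delta_s\sum_g\omega_{g,s}$. The choices $S=R$ and $S=\emptyset$ give values of $c$ that differ by $\omega_*D$. Pick one with $|c|\ge\omega_*D/2$. By \eqref{eq:mass}, $\I\le9nD^2$, so $\sigma^2\ge\omega_*^2/(36n)$. Since $n_gq_g\ge8$, the value $a=1.6/\sqrt\I$ is allowed. Lemma \ref{lem:regret} completes the proof.

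Condition \eqref{eq:fib} also gives $n_\infty\le D_*^2/600$, because $k_g=g-4$ and $\kappa(k)\ge F_k$.
\end{proof}

The distributions used here are compatible with binary \emph{potential} outcomes. In each treated cohort, $|\E Y_1-1/2|\le|a|\rho_g/2\le0.2$, and $|a|D\le1.6/\sqrt{32}<0.3$. So all counterfactual means implied by parallel trends lie in $[0,1]$. The same holds eventually in the next proof.

\begin{proof}[Proof of Theorem \ref{thm:nogain}]
Write $g^*$ for the target cohort. Since $g^*\to\infty$, Lemma \ref{lem:size} lets us choose integers $L\le g^*-2$ with
\[
L/\sqrt K\to\infty,\qquad ML/\sqrt K=o(\log N).
\]
Take $S=R=\{2,\dots,L+1\}$ and use the variant. Then $D_*^2\ge N^{1-o(1)}$, so eventually $J\ge1$, and $m/D^2\to0$.

We have $|c|=|Ld-\delta_t|\ge(L-1)D$ and
\[
mL^2D^2\le\I\le mD^2\{(L+2)^2+9K+8L\}.
\]
Hence $\liminf m\sigma^2\ge1$ and $\max_i|U_i|\le4/\sqrt m$. In particular, $a=h/\sqrt\I$ is eventually allowed for every fixed $h$. Lemma \ref{lem:regret} now gives $\liminf m\Reg\ge1/25$.

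By a Taylor expansion and the Lindeberg theorem, under $P_0$,
\[
\log\frac{dP_a^{(n)}}{dP_0^{(n)}}=h\sum_iU_i-\frac{h^2}2+o_p(1),\qquad\sum_iU_i\overset{d}{\to}\mathcal N(0,1).
\]
Thus the experiments $(P_a^{(n)})$ converge to the observation of one $\mathcal N(h,1)$ variable. The factor in Lemma \ref{lem:embed}(b) tends to one. Moreover, $|Y_t-Y_{g^*-1}|\le\mathbf 1\{\Delta\ne0\}$, so
\begin{equation}\label{eq:plain}
m\Vp(Q_a)\le1+q_\infty+|a|=1+o(1).
\end{equation}

\emph{Part (a).} Let $\phi=\hat\theta/\sigma$. The hypothesis, \eqref{eq:plain} and Lemma \ref{lem:embed}(b) give $\limsup\E_{P_a}(\phi-h)^2\le1$ for every $h$. In particular, $\phi$ is tight under $P_0$. Any subsequence has a further subsequence along which $(\phi,\sum_iU_i)$ converges in law under $P_0$. By Le Cam's third lemma, $\phi$ then converges in law under every $h$.

The limits are the laws of a randomized estimator in the $\mathcal N(h,1)$ experiment (van der Vaart, 1998, Theorems 9.3 and 9.4). By the portmanteau lemma, its quadratic risk is at most one for every $h$. The normal observation is admissible for its mean (Blyth, 1951), so this risk equals one at $h=0$. Applying the portmanteau lemma again gives $\liminf\E_{P_0}\phi^2\ge1$.

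It follows that $\liminf m\,\MSE_{P_0}(\hat\theta)\ge1$. The reverse inequality follows from the hypothesis and \eqref{eq:plain}. Applying this to the plain estimator shows that $m\Vp(P_0)\to1$.

\emph{Part (b).} We follow Pratt (1961). By Lemma \ref{lem:embed}(b), the total variation distance between $P_a^{(n)}$ and $Q_a^{(n)}$ tends to zero. So the event $\{h\sigma\notin CI\}$ is a test of $P_a$ with asymptotic level $\alpha$. The Neyman--Pearson lemma and the expansion above give
\[
\liminf P_0(h\sigma\in CI)\ge\Phi(z_{1-\alpha}-|h|).
\]
By Fubini's theorem and Fatou's lemma,
\[
\liminf\frac{\E_{P_0}[\mathrm{length}(CI)]}{|\sigma|}\ge2\int_0^\infty\Phi(z_{1-\alpha}-h)\,dh\ge2z_{1-\alpha}.
\]
Since $\liminf m\sigma^2\ge1$, this proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
We may assume that $V^\dagger=V^\dagger(P)>0$. Let $w$ attain the minimum, and put $B=\max_g\|w_g\|_1/n_g\le\sqrt{V^\dagger}$. The direction space of $\W$ is $\M^\perp$. So the first-order condition gives a $\nu\in\M$ of the form
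\[
\nu_g=(\Sigma_gw_g+B\alpha_gz_g)/n_g.
\]
Here $(\alpha_g)$ is a probability vector, $\|z_g\|_\infty\le1$, and $\sum_g\alpha_gw_g'z_g/n_g=B$. Thus $\theta(\nu)=\sum_gw_g'\nu_g=V^\dagger$.

Let $P_g$ denote the law in cohort $g$. Put $b=\tau/(4\sqrt{V^\dagger})$ and $\eta_g=bB\alpha_g/(\tau n_g)\le\alpha_g/(4n_g)$. Let $\Pi_g$ be the law of independent Bernoulli variables with means $\E_{P_g}Y_1$ and $\E_{P_g}Y_s+\tau z_{g,s}$ for $s\ge2$. Define
\[
d\tilde P_g=\{1+b\,w_g'(\Delta-\mu_g)/n_g\}\,dP_g,\qquad Q_g=\tilde P_g+\eta_g(\Pi_g-P_g).
\]
The density in braces is at least $1-2bB\ge3/4$, and $\eta_g\le1/4$. So $Q_g$ is a probability measure. Its mean of $\Delta$ is $\mu_g+b\nu_g$. Hence $Q\in\mathcal P$ and $\theta(Q)-\theta(P)=\tau\sqrt{V^\dagger}/4$.

The total variation distance between $Q^{(n)}$ and $\tilde P^{(n)}$ is at most $\sum_gn_g\eta_g\le1/4$. The chi-squared divergence of $\tilde P^{(n)}$ from $P^{(n)}$ is at most $\exp\{b^2v_P(w)\}-1\le e^{1/64}-1$. So $P^{(n)}$ and $Q^{(n)}$ are within total variation distance $1/2$. The average of the two mean squared errors is then at least
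\[
\frac{(\theta(Q)-\theta(P))^2}4\int\min(dP^{(n)},dQ^{(n)})\ge\frac{\tau^2V^\dagger}{128}.\qedhere
\]
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
Given the pairs, $\hat\theta_\epsilon$ is unbiased with variance at most $v_P(\hat w)/(1-\epsilon)$. It remains to bound $\E v_P(\hat w)$.

Write $\W=\{w^0+\Lambda\beta:\beta\in\mathbb R^M\}$, and let $\Lambda_g$ be the block of $\Lambda$ for cohort $g$. Its rows for periods $s\ge\bar g$ are zero. Fix $g$. Let $w^-$ minimize \eqref{eq:ridge} with the term for $Z_{g,1}$ deleted, and let $H$ be half the Hessian of this reduced objective in $\beta$. Put
\[
\Gamma=\Lambda_gH^{-1}\Lambda_g'/(n_gr_g).
\]
Since $H\succeq\lambda\Lambda_g'\Lambda_g/(n_gr_g)$, we have $0\preceq\Gamma\preceq I/\lambda$. The entries of each $Z_{g,i}$ are at most $\sqrt2$ in absolute value. So $|Z'\Gamma\tilde Z|\le2\bar g/\lambda=\epsilon/2$ for any two possible values $Z$ and $\tilde Z$.

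Let $\zeta_g=Z_{g,1}'\hat w_g$. The first-order conditions give
\[
\hat w_g=w_g^--\Gamma Z_{g,1}\zeta_g,\qquad\text{and hence}\qquad|Z_{g,1}'w_g^-|\le(1+\epsilon/2)|\zeta_g|.
\]
Let $Z$ be an independent copy of $Z_{g,1}$. Then $Z'w_g^-$ and $Z_{g,1}'w_g^-$ have the same law, so
\[
\|Z'\hat w_g\|_{L^2}\le\|Z_{g,1}'w_g^-\|_{L^2}+\tfrac\epsilon2\|\zeta_g\|_{L^2}\le(1+\epsilon)\|\zeta_g\|_{L^2}.
\]
Thus $\E v_P(\hat w)\le(1+\epsilon)^2\sum_g\E\zeta_g^2/n_g$.

The pairs within a cohort are exchangeable, so the last sum is at most the expected minimum in \eqref{eq:ridge}. For any fixed $w\in\W$, this is at most
\[
v_P(w)+\sum_g\frac{\lambda\|w_g\|_2^2}{n_gr_g}.
\]
Finally, $r_g\ge\epsilon n_g/4$ and $(1+\epsilon)^2/(1-\epsilon)\le1+7\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:weights}]
It suffices to treat laws with full support. The general case follows by mixing with the uniform law and taking a limit of the bounded minimizers.

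Parametrize $\W$ by $\beta=(w_{g,s}:g\in\Gt,\ 2\le s<g)\in\mathbb R^M$. With $p_g$ the probability mass function of $\Delta$ in cohort $g$,
\[
v_P(w)=\sum_{g\in\G}\sum_{x,\tilde x}\frac{p_g(x)p_g(\tilde x)}{2n_g}\{w_g'(x-\tilde x)\}^2.
\]
This is a weighted least squares objective in $\beta$, of full column rank, with one row for each $(g,x,\tilde x)$. The regressors are integers in $[-2,2]$, and the responses lie in $[-2,2]$. A row from a treated cohort $g$ involves only that cohort's $g-2$ columns. In a never-treated row, the entry in column $(g,s)$ depends only on $s$.

By Cramer's rule and the Cauchy--Binet formula, the least squares solution is a convex combination of the solutions of the nonsingular $M\times M$ subsystems. This fact goes back to Jacobi; see Ben-Tal and Teboulle (1990). So it suffices to bound the solution of one such subsystem.

Suppose the subsystem has $g-2-d_g$ rows from each treated cohort $g$. Then $d_g\ge0$ by linear independence, and there are $k=\sum_gd_g$ never-treated rows. For an integer $y\ge2$, consider the columns of the cohorts with $g\le y$. They are linearly independent. They vanish outside those cohorts' rows and the never-treated rows, and on the never-treated rows they have rank at most $y-2$. Therefore
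\[
\sum_{g\le y}d_g\le y-2.
\]
List the dates in increasing order, with $g$ repeated $d_g$ times. By this inequality, the $i$th entry is at least $i$. Hence $\prod_gg^{d_g}\ge k!$.

By Cramer's rule, each coordinate of the solution is a ratio of determinants, and the denominator is a nonzero integer. In the numerator, a row from cohort $g$ has squared norm at most $4g$, and a never-treated row has squared norm at most $4M$. Hadamard's inequality bounds the squared numerator by
\[
4^MM^k\prod_gg^{\,g-2-d_g}\le4^MN\,\frac{M^k}{k!}\le(4e)^MN.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Taking $\beta=0$ shows that $V(P)\le2/n_{\min}$. Since $w_\infty=-\sum_{g\in\Gt}w_g$, the minimizer in Lemma \ref{lem:weights} satisfies
\[
\sum_{g\in\G}\|w_g\|_2^2\le2(M+1)^2(4e)^MN.
\]
Also $\bar g\le M+2$. Apply Theorem \ref{thm:ridge} with $\epsilon/28$ in place of $\epsilon$, which the hypothesis permits when $C$ is large. For a large enough absolute constant $C$ and every $P\in\Pb$,
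\[
\MSE_P(\hat\theta_{\epsilon/28})-V(P)\le\frac{\epsilon}{2n_{\min}}+\frac{C^MN}{2\epsilon^2n_{\min}^2}\le\frac{\epsilon}{n_{\min}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main} and Theorem \ref{thm:single}]
With equal cohorts, $n=(K+1)n_{\min}$ and $K+1\le M+2$. Theorem \ref{thm:main}(b), with $\epsilon/(K+1)$ in place of $\epsilon$, gives $\log n^*(\epsilon)\le\log N+O(M)$.

If $C^{-M}N\ge16$, Theorem \ref{thm:main}(a) at cohort size $\lfloor C^{-M}N\rfloor$ gives $\log n^*(\epsilon)\ge\log N-O(M)$. Otherwise $\log N=O(M)$, and this inequality is trivial.

Lemma \ref{lem:size} gives $M=o(\log N)$ as $\bar g\to\infty$. For $\Gt=\{2,\dots,T\}$ we have $\log N\sim\frac12T^2\log T$. For $\Gt=\{g\}$ we have $M=g-2$ and $\log N=(g-2)\log g$, which gives Theorem \ref{thm:single}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

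Alon, N. and V. H. Vu (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{Journal of Combinatorial Theory, Series A} 79, 133--160.

Altonji, J. G. and L. M. Segal (1996). Small-sample bias in GMM estimation of covariance structures. \emph{Journal of Business \& Economic Statistics} 14, 353--366.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics} 27, 1115--1122.

Ben-Tal, A. and M. Teboulle (1990). A geometric property of the least squares solution of linear equations. \emph{Linear Algebra and its Applications} 139, 165--170.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \emph{Annals of Mathematical Statistics} 22, 22--42.

Brown, L. D. and M. G. Low (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Annals of Statistics} 24, 2524--2535.

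Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.

Chaudhuri, S. (2026). Targeted feasible generalized least squares. arXiv:2611.35281.

Chen, X., P. H. C. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.

Donald, S. G., G. W. Imbens and W. K. Newey (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{Journal of Econometrics} 117, 55--93.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

Graham, R. L. and N. J. A. Sloane (1984). Anti-Hadamard matrices. \emph{Linear Algebra and its Applications} 62, 113--137.

Gupta, S., J. C. H. Lee, E. Price and P. Valiant (2022). Finite-sample maximum likelihood estimation of location. \emph{Advances in Neural Information Processing Systems} 35.

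H\aa stad, J. (1994). On the size of weights for threshold gates. \emph{SIAM Journal on Discrete Mathematics} 7, 484--492.

Hausman, J. and G. Kuersteiner (2008). Difference in difference meets generalized least squares: Higher order properties of hypotheses tests. \emph{Journal of Econometrics} 144, 371--391.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics} 50, 2157--2178.

Newey, W. K. and R. J. Smith (2004). Higher order properties of GMM and generalized empirical likelihood estimators. \emph{Econometrica} 72, 219--255.

Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association} 56, 549--567.

Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. \emph{Annals of Statistics} 18, 925--938.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16, 285--319.

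van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. \emph{Neural Computation} 15, 1397--1437.

\endgroup
\end{document}
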